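# Sharp Thresholds for the Global Solution of Sparse Bilinear Elliptic Control Problems with Nonnegative Source on Smooth Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

The global solution of box-constrained bilinear elliptic control problems with an $L^2$ cost of weight $\alpha$ and an $L^1$ cost of weight $\beta$ is investigated without a convexity assumption. The setting is a smooth domain in two or three dimensions, homogeneous Dirichlet conditions, a bounded nonnegative source, and weights below a constant that is independent of the target. For every target, inexact proximal schemes approach the global minimum value up to $C\beta^{7/4}$, and they converge to it if $\alpha\ge C_*\beta^{3/2}$. Both exponents are shown to be sharp for the Laplacian on the unit ball with controls of both signs. There, for $\alpha\le c\beta^{3/2}$, some targets produce local minimizers whose error is of order $\beta^{7/4}$. Moreover, for every $\varepsilon>0$ and $\alpha\le\beta^{3/2+\varepsilon}$, reaching the accuracy $\beta^{7/4+\varepsilon}$ is NP-hard.

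## Keywords

Bilinear Optimal Control, Sparsity, Proximal Method, Global Optimization, NP-Hardness

## 1. Introduction

Control costs of $L^1$ type are a standard tool in optimization with Partial Differential Equations (PDEs), since they yield controls that vanish on large parts of the domain [1] [2]. In many models the control is a coefficient of the equation, such as an absorption or growth rate [3], and the optimization problem is then nonconvex.

The basic example of such a problem is

$$\begin{aligned}&\min_{(y,u)\in H_0^1(\Omega)\times L^2(\Omega)}\ \frac12\|y-z\|_{L^2}^2+\frac\alpha2\|u\|_{L^2}^2+\beta\|u\|_{L^1}\\&\ \text{s.t.}\quad Ay+uy=f,\qquad u_a\le u\le u_b\ \text{ a.e. in }\Omega,\end{aligned}\tag{1.1}$$

where $A$ is an elliptic operator. For (1.1), Schindele and Borzì [4] developed inexact versions of the proximal gradient method and of its accelerated form [5], and proved the rates $\mathcal O(1/k)$ and $\mathcal O(1/k^2)$. They assume a condition that makes the reduced functional convex, and verify it when $\alpha$ is large relative to the data. Their experiments, however, go down to $\alpha=10^{-5}$. This leaves two questions. How far from the global minimum can a proximal scheme end? Can another efficient method do better?

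For general nonconvex problems, proximal schemes only guarantee approximate stationarity [6]. Global optimality can be tested a posteriori for semilinear equations [7], and McCormick relaxations give lower bounds for bilinear elliptic problems [8] [9]. For sparse bilinear evolution problems, uniqueness results for sufficiently large $\alpha$ are given in [10]. On the negative side, nonlinear tracking problems have several solutions for suitable desired states and controls [11], and NP-hard quantum control problems are constructed in [12]. We are not aware of a published result that determines the accuracy to which (1.1) can be solved efficiently.

In this work, we answer both questions for smooth domains, bounded $f\ge0$, and weights $\alpha,\beta$ below a constant that does not depend on $z$. The results are as follows.

1. For every target, every stationary point is within $C\beta^{7/4}$ of the global minimum value. The inexact proximal scheme reaches this level at the rate $\mathcal O(1/k)$. A variant with $\mathcal O(\log k)$ inner steps per iteration reaches it at the rate $\mathcal O(1/k^2)$.
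2. If $\alpha\ge C_*\beta^{3/2}$, the term $C\beta^{7/4}$ is absent. If also $\alpha>0$, there is exactly one stationary point.
3. Let $A=-\Delta$ on the unit ball, $f=1$, and $u_b=-u_a=1$. If $\alpha\le c\beta^{3/2}$, some target has a strict local minimizer with error at least $c\beta^{7/4}$.
4. For the same equation, any $\varepsilon>0$, and $\alpha\le\beta^{3/2+\varepsilon}$, it is NP-hard to compute the minimum value within $\beta^{7/4+\varepsilon}$.

The last statement is our main contribution. In that regime, unless P = NP, no polynomial-time method has a better worst-case accuracy exponent than the plain proximal scheme. The difficulty is caused by the convex $L^1$ term, since it disappears for $\beta=0$.

The exponents come from a boundary layer. In a layer of width $\ell$, a bounded change of the control changes the state by about $\ell^3$. Per unit volume, the tracking term and the $L^2$ cost supply convexity of size $\ell^6$ and $\alpha$, while the $L^1$ cost can supply concavity of size $\beta\ell^2$. The worst case is $\ell=\beta^{1/4}$.

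Several of our tools are known. Taking $uy$ as the unknown convexifies the constraints when the sign of $y$ is fixed; see, e.g., [13]. Our convergence proofs adapt arguments for hidden convex problems [14] and for accelerated proximal point methods [15]. The lower bound uses the interaction of distant potential wells [16], which was employed for hardness results in quantum mechanics in [17], and the Motzkin–Straus theorem [18]. The new steps are the sharp estimate of the convexity defect and the simulation of interacting wells in (1.1) through the target alone.

Section 2 contains estimates for the state equation, and Section 3 bounds the convexity defect. Section 4 analyses the proximal schemes. In Section 5, we study a model problem whose value encodes the independence number of a graph. In Section 6, this problem is embedded in (1.1). The sharpness results are proved in Section 7, followed by a conclusion.

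## 2. An Elliptic Model with Bilinear Control and Nonnegative Source

We consider the boundary value problem

$$Ay+uy=f\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\tag{2.1}$$

with $Ay=-\sum_{i,j}\partial_i(a_{ij}\partial_jy)+a_0y$ and $u\in U_{ad}:=\{u\in L^2(\Omega):u_a\le u\le u_b\}$. The following is assumed throughout.

**Assumption 1.** *The set $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded $C^2$ domain. The coefficients $a_{ij}=a_{ji}\in C^1(\overline\Omega)$ are uniformly elliptic, and $0\le a_0\in L^\infty(\Omega)$. The source satisfies $0\le f\in L^\infty(\Omega)$ and $f\ne0$. The bounds are constants with $-\lambda_1<u_a\le0\le u_b$, where $\lambda_1$ is the first Dirichlet eigenvalue of $A$.*

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and product, and $g^\pm:=\max\{\pm g,0\}$. We set $\varrho:=\operatorname{dist}(\cdot,\partial\Omega)$ and $\Sigma_\ell:=\{x\in\Omega:\varrho(x)<\ell\}$. Positive constants $c,C$ depend only on the data in Assumption 1, and never on $z,\alpha,\beta$.

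The operators $A+u$ are uniformly coercive on $H_0^1(\Omega)$. Elliptic regularity [19], the Sobolev embedding, and Hardy's inequality $\|\eta/\varrho\|\le C\|\nabla\eta\|$ give

$$\|\eta\|_{H^2}+\|\eta\|_{L^\infty}+\|\eta/\varrho\|\le C\|(A+u)\eta\|\qquad\text{for }\eta\in H^2(\Omega)\cap H_0^1(\Omega).\tag{2.2}$$

The solution $S(u)$ of (2.1) satisfies

$$(A+u)\big(S(v)-S(u)\big)=-(v-u)S(v)\qquad\text{for }u,v\in U_{ad}.\tag{2.3}$$

**Lemma 2.1.** *We have $c\varrho\le S(u)\le C\varrho$ for all $u\in U_{ad}$.*

*Proof.* Coercivity implies the weak maximum principle, so (2.3) gives $0\le S(u_b)\le S(u)\le S(u_a)$. By $W^{2,p}$ regularity, these states belong to $C^1(\overline\Omega)$, which gives the upper bound. The lower bound follows from the strong maximum principle and Hopf's lemma for $S(u_b)$. □

The next estimate is the source of both exponents.

**Lemma 2.2.** *Let $u\in U_{ad}$, $g\in L^\infty(\Omega)$, and let $\eta\in H_0^1(\Omega)$ solve $(A+u)\eta=\varrho g$. Then, for every $\ell>0$,*

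$$\|\eta/\varrho\|\le C\big(\ell^{-1}\|\eta\|+\ell^2\|g\|\big),\qquad\|\eta/\varrho\|_{L^1}\le C\big(\ell^{-1/2}\|\eta\|+\ell^3\|g\|_{L^\infty}\big).$$

*Proof.* Let $\chi:=\min\{1,(2-\varrho/\ell)^+\}$. Testing with $\chi^2\eta$ gives

$$\langle(A+u)(\chi\eta),\chi\eta\rangle=\int\varrho g\chi^2\eta+\int\eta^2\sum_{i,j}a_{ij}\partial_i\chi\,\partial_j\chi\le4\ell^2\|\chi g\|\,\|\chi\eta/\varrho\|+C\ell^{-2}\|\eta\|^2.$$

By coercivity and Hardy's inequality, $\|\chi\eta/\varrho\|\le C(\ell^2\|\chi g\|+\ell^{-1}\|\eta\|)$. Since $\varrho\ge\ell$ outside $\Sigma_\ell$, the first estimate follows.

For the second, apply the Cauchy–Schwarz inequality on $\Sigma_\ell$ and on its complement, and use $|\Sigma_{2\ell}|\le C\ell$ and $\int_{\Omega\setminus\Sigma_\ell}\varrho^{-2}\le C/\ell$. □

## 3. The Optimal Control Problem and Its Convexity Defect

For $z\in L^2(\Omega)$ and $\alpha,\beta\ge0$, the reduced functional is $\hat J=\hat J_1+\hat J_2$, where

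$$\hat J_1(u):=\beta\|u\|_{L^1},\qquad\hat J_2(u):=\tfrac12\|S(u)-z\|^2+\tfrac\alpha2\|u\|^2.$$

By weak compactness, $\hat J$ attains its minimum $\hat J^*$ at some $u^*\in U_{ad}$. We have $\nabla\hat J_2(u)=\alpha u+py$, with $y=S(u)$ and $(A+u)p=z-y$. A control $\bar u\in U_{ad}$ is *stationary* if

$$\langle\nabla\hat J_2(\bar u),v-\bar u\rangle+\hat J_1(v)-\hat J_1(\bar u)\ge0\qquad\text{for all }v\in U_{ad}.\tag{3.1}$$

We introduce the variable $W(u):=uS(u)/\varrho$, which is uniformly bounded in $L^\infty(\Omega)$. For $u,v\in U_{ad}$ and $t\in[0,1]$, we define a path from $u$ to $v$ by

$$y^t:=(1-t)S(u)+tS(v),\qquad\lambda:=tS(v)/y^t,\qquad u^t:=u+\lambda(v-u).\tag{3.2}$$

**Lemma 3.1.** *We have $u^t\in U_{ad}$, $S(u^t)=y^t$, and $W(u^t)=(1-t)W(u)+tW(v)$. Moreover,*

$$\|u^t-u\|\le Ct\|v-u\|,\qquad c\|v-u\|\le\|W(v)-W(u)\|\le C\|v-u\|.$$

*Proof.* By Lemma 2.1, $0\le\lambda\le\min\{1,Ct\}$. The identities follow from $u^ty^t=(1-t)uS(u)+tvS(v)$. For $\eta:=S(v)-S(u)$, we have

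$$-A\eta=\varrho\,\big(W(v)-W(u)\big)=(v-u)S(v)+u\eta.$$

By (2.2) and (2.3), $\|\eta/\varrho\|$ is bounded both by $C\|v-u\|$ and by $C\|W(v)-W(u)\|$. Dividing the last equality by $\varrho$ and using Lemma 2.1 completes the proof. □

**Theorem 3.2.** *There are $c_0\in(0,1]$ and $C_*>0$ such that, for $0\le\alpha,\beta\le c_0$, every target $z$, and every path (3.2),*

$$\hat J(u^t)\le(1-t)\hat J(u)+t\hat J(v)+t(1-t)\Theta,\tag{3.3}$$

*where $\Theta=C\min\{\beta^{7/4},\,\beta^{3/2}\|v-u\|^2\}$. If $\alpha\ge C_*\beta^{3/2}$, then (3.3) holds with $\Theta=-c\alpha\|v-u\|^2$.*

*Proof.* Let $\eta:=S(v)-S(u)$. Then

$$\lambda-t=t(1-t)\frac{\eta}{y^t},\qquad\lambda(1-\lambda)=t(1-t)\frac{S(u)S(v)}{(y^t)^2}\ge c\,t(1-t).$$

The function $j(s):=\frac\alpha2s^2+\beta|s|$ is $\alpha$-strongly convex, and $\Lambda:=\beta+\alpha\max\{-u_a,u_b\}$ is a Lipschitz constant for it on $[u_a,u_b]$. Hence, pointwise,

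$$j(u^t)\le(1-t)j(u)+tj(v)+\Lambda|\lambda-t|\,|v-u|-\tfrac\alpha2\lambda(1-\lambda)|v-u|^2.$$

Since $S(u^t)=y^t$, inequality (3.3) holds with $\Theta$ replaced by

$$\Theta_0:=C\Lambda\int|v-u|\frac{|\eta|}{\varrho}-\frac12\|\eta\|^2-c\alpha\|v-u\|^2.$$

We may assume $\Lambda>0$. By (2.3), Lemma 2.2 applies with $|g|\le C|v-u|$. Its two estimates and Young's inequality give

$$\Theta_0+c\alpha\|v-u\|^2\le C\min\Big\{\frac{\Lambda^2}{\ell}+\Lambda\ell^3,\ \Big(\frac{\Lambda^2}{\ell^2}+\Lambda\ell^2\Big)\|v-u\|^2\Big\}.$$

For $\ell=\Lambda^{1/4}$, the right-hand side is $C\min\{\Lambda^{7/4},\Lambda^{3/2}\|v-u\|^2\}$.

Choose $C_*$ large and $c_0$ small, so that $C\Lambda^{3/2}\le c\alpha/2$ whenever $C_*\beta^{3/2}\le\alpha\le c_0$. This proves both claims in that case. Otherwise $\alpha<C_*\beta^{3/2}$, so $\Lambda\le C\beta$, and the first claim follows. □

We also need a smoothness estimate, both for $\hat J_2$ and for a penalized version of it.

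**Lemma 3.3.** *Let $\alpha\le1$. Let $F=\hat J_2$, or $F=\hat J_2+\frac12\|W(\cdot)-\bar w\|^2$ with $\|\bar w\|_{L^\infty}\le3\sup_{U_{ad}}\|W\|_{L^\infty}$. There is $C_L\ge1$ such that, with $L:=C_L(1+\|z\|)$,*

$$|F(v)-F(u)-\langle\nabla F(u),v-u\rangle|\le\tfrac L2\|v-u\|^2\qquad\text{for }u,v\in U_{ad}.\tag{3.4}$$

*In the second case, $\nabla F(u)=\alpha u+(p+q)y$, where $y=S(u)$, $q=(W(u)-\bar w)/\varrho$, and $(A+u)p=z-y-uq\in H^{-1}(\Omega)$.*

*Proof.* Let $h:=v-u$, $\eta:=S(v)-y$, and $\eta':=-(A+u)^{-1}(hy)$. Then $(A+u)(\eta-\eta')=-h\eta$, and (2.2) gives

$$\|\eta\|_{L^\infty}+\|\eta/\varrho\|\le C\|h\|,\qquad\|(\eta-\eta')/\varrho\|\le C\|h\|^2.$$

Therefore

$$W(v)-W(u)-\frac{hy+u\eta'}{\varrho}=\frac{h\eta+u(\eta-\eta')}{\varrho}$$

has $L^1$ norm at most $C\|h\|^2$. Now expand the squares in $F$, and use Lemma 3.1 and the $L^\infty$ bound on $W(u)-\bar w$. □

**Corollary 3.4.** *Let $\alpha,\beta\le c_0$. Every stationary point $\bar u$ satisfies $\hat J(\bar u)\le\hat J^*+C\beta^{7/4}$. If $\alpha\ge C_*\beta^{3/2}$, then*

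$$\hat J(v)\ge\hat J(\bar u)+c\alpha\|v-\bar u\|^2\qquad\text{for all }v\in U_{ad}.$$

*If in addition $\alpha>0$, the stationary point is unique.*

*Proof.* On the path from $\bar u$ to $v$, (3.1) and (3.4) give $\hat J(\bar u)\le\hat J(u^t)+CLt^2$. Insert (3.3), divide by $t$, and let $t\to0$ to obtain $\hat J(\bar u)\le\hat J(v)+\Theta$. □

## 4. Global Convergence Analysis of Inexact Proximal Methods

Let $\mathbb S_\tau^{U_{ad}}$ denote soft thresholding at level $\tau$, followed by projection onto $[u_a,u_b]$. For $F$ and $L$ as in Lemma 3.3, a proximal step with gradient error $e$ is

$$u_{\rm new}=\mathbb S^{U_{ad}}_{\beta/L}\Big(u-\frac1L\big(\nabla F(u)+e\big)\Big).\tag{4.1}$$

It requires one inexact state solve and one inexact adjoint solve. The control $u_{\rm new}$ minimizes $\hat J_1(v)+\langle\nabla F(u)+e,v-u\rangle+\frac L2\|v-u\|^2$ over $U_{ad}$; see ([4], Lemma 4.3). Applying (3.4) at $u_{\rm new}$ and at $v$, we obtain

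$$(F+\hat J_1)(u_{\rm new})\le(F+\hat J_1)(v)+L\|v-u\|^2+C\|e\|\qquad\text{for all }v\in U_{ad}.\tag{4.2}$$

Our first scheme is that of [4], with a different sequence of tolerances.

**Algorithm 1 (Inexact proximal method)**

**Require:** $u_0\in U_{ad}$. For $k=0,1,\dots$:

1. Compute $\nabla\hat J_2(u_k)$ with an error $e_k$ satisfying $\|e_k\|\le(k+2)^{-2}$.
2. Obtain $u_{k+1}$ from $u_k$ by (4.1) with $F=\hat J_2$.

Below, we set $D:=0$ if $\alpha\ge C_*\beta^{3/2}$. Otherwise $D:=C\beta^{7/4}$, with $C$ from Theorem 3.2.

**Theorem 4.1.** *Let $\alpha,\beta\le c_0$. For every target and every $u_0$, the errors $E_k:=\hat J(u_k)-\hat J^*$ of Algorithm 1 satisfy*

$$E_k\le D+CL/k\qquad\text{for }k\ge1.$$

*If $\alpha\ge C_*\beta^{3/2}$, then also $E_{k+1}\le(1-c\alpha/L)E_k+C\|e_k\|$.*

*Proof.* In (4.2), take $v$ on the path from $u_k$ to $u^*$. Lemma 3.1 and Theorem 3.2 give

$$E_{k+1}\le(1-t)E_k+t(1-t)\Theta+CLt^2\|u^*-u_k\|^2+C\|e_k\|.\tag{4.3}$$

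For $t=2/(k+2)$, this implies $(k+1)(k+2)(E_{k+1}-D)\le k(k+1)(E_k-D)+CL$. Summation proves the first claim.

For the second claim, take $t=c'\alpha/L$ with $c'$ small. The second and third terms on the right of (4.3) then have a nonpositive sum. □

To accelerate the scheme, we extrapolate in the variable $W$. The PDE is then solved only for admissible controls.

**Algorithm 2 (Fast inexact proximal method in the variable $W$)**

**Require:** $u_0\in U_{ad}$. **Initialize:** $w_{-1}=w_0=W(u_0)$. For $k=0,1,\dots$:

1. Set $\bar w_k=w_k+\frac{k-1}{k+2}(w_k-w_{k-1})$ and $\Psi_k=\hat J+\frac12\|W(\cdot)-\bar w_k\|^2$.
2. Starting at $u_k$, use steps (4.1) with $F=\Psi_k-\hat J_1$ to find $u_{k+1}$ with $\Psi_k(u_{k+1})\le\min\Psi_k+(k+2)^{-6}$.
3. Set $w_{k+1}=W(u_{k+1})$.

**Theorem 4.2.** *Let $\alpha,\beta\le c_0$, with $c_0$ decreased if necessary. In Step 2, it suffices to make $CL\log(L(k+2))$ proximal steps with gradient errors at most $cL^{-1}(k+2)^{-6}$. For every target and every $u_0$,*

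$$\min_{1\le j\le k}\hat J(u_j)-\hat J^*\le D+C/k^2\qquad\text{for }k\ge1.$$

*Proof.* By Lemma 3.1 and Theorem 3.2, $\Psi_k\circ W^{-1}$ is $(1-\omega)$-strongly convex on the convex set $W(U_{ad})$. Here $\omega=C\beta^{3/2}\le1/2$, and we may take $\omega=0$ if $D=0$. Thus $\Psi_k$ satisfies (3.3) with $\Theta=-c\|v-u\|^2$.

As in (4.3), each inner step multiplies the error in $\Psi_k$ by at most $1-c/L$ and adds at most $C\|e\|$. The initial error is at most $CL$, which proves the first claim.

Set $t_k:=2/(k+2)$, $\tau_k:=(k+2)^{-2}$, and $q_k:=(1-\omega)(1-\tau_k)$. Comparing $w_{k+1}$ with $w_{k+1}+\tau_k(W(u)-w_{k+1})$ and using strong convexity, we find

$$\Psi_k(u_{k+1})+\tfrac{q_k}2\|W(u)-w_{k+1}\|^2\le\Psi_k(u)+\tau_k^2\qquad\text{for all }u\in U_{ad}.$$

Define $v_0:=w_0$ and $v_{k+1}:=w_k+(w_{k+1}-w_k)/t_k$, so that $\bar w_k=(1-t_k)w_k+t_kv_k$. Choose $W(u)=(1-t_k)w_k+t_kw^*$, where $w^*:=W(u^*)$. With $G_k:=\hat J(u_k)-\hat J^*-D$, Theorem 3.2 yields

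$$G_{k+1}+\tfrac{q_kt_k^2}{2}\|w^*-v_{k+1}\|^2\le(1-t_k)G_k+\tfrac{t_k^2}2\|w^*-v_k\|^2+\tau_k^2.$$

We may assume $G_1,\dots,G_k\ge0$. Put $V_0:=\frac12\|w^*-v_0\|^2$, and $V_j:=\frac{(j+1)^2}4G_j+\frac12\|w^*-v_j\|^2$ for $j\ge1$. Then $q_jV_{j+1}\le V_j+\tau_j$ for $j<k$, so $V_k\le Ce^{2\omega k}$.

This proves the estimate if $D=0$ or $k\le1/\beta$. In the remaining case, use the estimate at $\lfloor1/\beta\rfloor$ and the resulting bound $D+C\beta^2$. Since $\beta^2\le\beta^{7/4}$, the claim follows once the constant in $D$ is enlarged, which we do in the statement. □

## 5. A Model Problem for the Boundary Layer

From now on, constants depend only on $n$. In this section, all functions are defined on $\mathbb R^n$. We consider

$$Q(v,\mu_+,\mu_-):=\int\frac{v^2}2-\zeta v-v(\mu_++\mu_-)+\frac{\mu_+^2}{2r_+}+\frac{\mu_-^2}{2r_-}\tag{5.1}$$

on the set

$$\mathcal F:=\{(v,\mu_+,\mu_-)\in H^2\times L^2\times L^2:\ \mu_\pm\ge0,\ \Delta v=\mu_+-\mu_-\}.$$

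In Section 6, $v$ will be a rescaled perturbation of the state, and $\mu_\pm$ the local densities of positive and negative control.

**Definition 5.1.** *The data $r_\pm,\zeta\in C^\infty$ are regular if $\frac14\le r_\pm\le1$, $\|\zeta\|\le1$, and their partial derivatives of orders zero to three are bounded by one. A test triple of radius $P$ is an element of $\mathcal F$ that is supported in the ball $B_P$ and satisfies $\mu_\pm\le\frac14$ and $|v|,|\nabla v|\le1$.*

We start with a single potential well. Let $b:=\exp(-1/(1-|x|^2))$ on $B_1$, extended by zero, and $\psi:=(1-\Delta)^{-1}b>0$. Define

$$\phi(x):=\kappa^{n/2}\psi(\kappa x)/\|\psi\|,\qquad V(x):=\kappa^2(b/\psi)(\kappa x).$$

We fix a rational $\kappa>0$ so small that $\kappa^2+\|V\|_{C^3}\le\frac18$ and $\phi+|\nabla\phi|\le\frac18$. Then $\|\phi\|=1$ and $H_0\phi=0$, where $H_0:=-\Delta+\kappa^2-V$.

The kernel of $(1-\Delta)^{-1}$ behaves like $|x|^{(1-n)/2}e^{-|x|}$ at infinity. Hence

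$$\phi\ge ce^{-1.05\kappa|x|},\qquad|\nabla^j\phi|\le Ce^{-\kappa|x|}\quad(0\le j\le3).\tag{5.2}$$

Since $\phi>0$, zero is the lowest eigenvalue of $H_0$ and is simple. The essential spectrum is $[\kappa^2,\infty)$. Thus there is $g\in(0,\kappa^2]$ with

$$\langle H_0v,v\rangle\ge g\big(\|v\|^2-\langle v,\phi\rangle^2\big).\tag{5.3}$$

We fix a rational $\theta\in(0,g/32]$.

Next, let $m$ be a large integer and $\emptyset\ne X\subset\{1,\dots,m\}^2$, regarded as a subset of $\mathbb R^n$. We write $i\sim j$ if $0<|i-j|\le\sqrt2$, and denote the independence number of this graph by $\iota(X)$. Sums over $i\sim j$ run over ordered pairs. Set

$$s:=m^{-20},\qquad R:=\kappa^{-1}\log(1/s),\qquad\nu:=s^{7/4}=m^{-35}.$$

For $i\in X$ and $t\in\mathbb R^X$, define

$$\phi_i:=\phi(\cdot-Ri),\quad V_i:=V(\cdot-Ri),\quad H:=-\Delta+\kappa^2-\sum_iV_i,\quad v_t:=\sum_it_i\phi_i.$$

**Lemma 5.1.** *For large $m$, there are numbers $cs^{3/2}\le\gamma_{ij}\le Cs$, for $i\sim j$, such that:*

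i) $|\langle v_t,v_{t'}\rangle-t\cdot t'|\le Cs^{1/2}|t||t'|$;

ii) $\|Hv_t\|\le Cs|t|$;

iii) $\big|\langle Hv_t,v_t\rangle+\sum_{i\sim j}\gamma_{ij}t_it_j\big|\le Cs^2|t|^2$;

iv) *$\|Hw\|\ge\frac g2\|w\|$ for all $w\in H^2$ orthogonal to every $\phi_i$.*

*Proof.* By (5.2), $\langle\phi_i,\phi_j\rangle\le Cs^{|i-j|/2}$. Bounding the matrix norm by row and column sums gives i).

The balls $B^j:=B_{1/\kappa}(Rj)$ are disjoint, $V_j$ vanishes outside $B^j$, and $\phi_i\le Cs^{|i-j|}$ on $B^j$. In the same way, we obtain

$$\sum_j\|v_t-t_j\phi_j\|^2_{L^2(B^j)}\le Cs^2|t|^2,\qquad Hv_t=-\sum_jV_j(v_t-t_j\phi_j).\tag{5.4}$$

This gives ii). With $\gamma_{ij}:=\int V_j\phi_j\phi_i$, it also gives $-\langle Hv_t,v_t\rangle=\sum_{i\ne j}\gamma_{ij}t_it_j+\mathcal O(s^2|t|^2)$. By (5.2), we have $cs^{1.05|i-j|}\le\gamma_{ij}\le Cs^{|i-j|}$. Since $1.05\sqrt2<3/2$, and distinct nonadjacent points are at distance at least $2$, we obtain iii).

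For iv), choose a smooth partition $\chi_0^2+\sum_{i\in X}\chi_i^2=1$ with values in $[0,1]$ and gradients bounded by $C/R$. We require $\chi_i=1$ on $B_{R/4}(Ri)$ and $\chi_i=0$ outside $B_{R/2}(Ri)$. Integration by parts gives the standard localization formula

$$\langle Hw,w\rangle=\sum_{i\in X\cup\{0\}}\Big(\langle H(\chi_iw),\chi_iw\rangle-\|w\nabla\chi_i\|^2\Big).$$

Furthermore, $\langle\chi_iw,\phi_i\rangle^2=\langle w,(1-\chi_i)\phi_i\rangle^2\le Cs^{1/4}\|w\|^2$. By (5.3) and $\kappa^2\ge g$,

$$\langle Hw,w\rangle\ge\big(g-Cm^2s^{1/4}-CR^{-2}\big)\|w\|^2\ge\tfrac g2\|w\|^2.\qquad\square$$

Let $r\in(1,1+\theta^2)$ solve $r(r-1)=\theta^2-\nu$. We choose the data

$$r_\pm:=\frac12\Big(r\pm\Big(\kappa^2-\theta-\sum_iV_i\Big)\Big),\qquad\zeta:=\frac\nu r\sum_i\phi_i.\tag{5.5}$$

For large $m$, they are regular, and $\frac38\le r_\pm\le\frac23$.

We use the Motzkin–Straus theorem [18] in the following form:

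$$|t|^2+\sum_{i\sim j}t_it_j\ge\frac1{\iota(X)}\Big(\sum_it_i\Big)^2\qquad\text{for all }t\in[0,\infty)^X.\tag{5.6}$$

**Theorem 5.2.** *For the data (5.5), as $m\to\infty$ and uniformly in $X$,*

$$\inf_{\mathcal F}Q=-\frac{\nu}{2r}\big(\iota(X)+o(1)\big).$$

*Moreover, a test triple of radius $m^2$ attains this value up to $o(\nu)$.*

*Proof.* For a triple in $\mathcal F$, set $e_\pm:=\mu_\pm-r_\pm v$ and $Z:=(r_-e_++r_+e_-)/\sqrt{r_+r_-}$. Then

$$e_+-e_-=\theta v-Hv,\qquad r\Big(\frac{e_+^2}{r_+}+\frac{e_-^2}{r_-}\Big)=(e_+-e_-)^2+Z^2.$$

Completing the squares in (5.1) therefore gives

$$2rQ=\|Hv\|^2-2\theta\langle Hv,v\rangle+\|Z\|^2+\nu\Big(\|v\|^2-2\sum_i\langle\phi_i,v\rangle\Big).\tag{5.7}$$

Solving for the densities, we also have

$$r\mu_\pm=r_\pm\big(rv\pm(\theta v-Hv)\big)+\sqrt{r_+r_-}\,Z.\tag{5.8}$$

*Lower bound.* Write $v=v_t+w$, with $w$ orthogonal to every $\phi_i$. By Lemma 5.1 iv), $\theta\|w\|\le\|Hw\|/16$. Together with $\|Hv\|^2\ge\frac12\|Hw\|^2-\|Hv_t\|^2$, this yields

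$$\|Hv\|^2-2\theta\langle Hv,v\rangle\ge\tfrac14\|Hw\|^2-2\|Hv_t\|^2-2\theta\langle Hv_t,v_t\rangle.$$

Using i)–iii) and $s^2=\nu s^{1/4}$, we obtain

$$2rQ\ge\tfrac14\|Hw\|^2+\|Z\|^2+2\theta\sum_{i\sim j}\gamma_{ij}t_it_j+\nu\Big((1-Cs^{1/4})|t|^2-2\sum_it_i-Cs^{1/2}m^2\Big).\tag{5.9}$$

Next, we control the negative entries of $t$. Since $\mu_+\ge0$, (5.8) gives $v^-\le|Hv|+2|Z|$. On $B^i$, we have $t_i^-\phi_i\le v^-+|w|+|v_t-t_i\phi_i|$. Squaring, integrating, and summing with the help of (5.4), we find

$$|t^-|\le C\big(\|Hw\|+\|Z\|+s|t|\big).$$

Every vertex has at most eight neighbours, and $2\theta\gamma_{ij}\ge\nu$ for large $m$. Hence

$$\begin{aligned}2\theta\sum_{i\sim j}\gamma_{ij}t_it_j&\ge\nu\sum_{i\sim j}t_i^+t_j^+-Cs|t||t^-|\\&\ge\nu\sum_{i\sim j}t_i^+t_j^+-\tfrac14\|Hw\|^2-\|Z\|^2-Cs^2|t|^2.\end{aligned}$$

Insert this in (5.9) and apply (5.6) to $t^+$. With $T:=\sum_it_i^+$ and $\iota(X)\le m^2$,

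$$\frac{2rQ}{\nu}\ge(1-Cs^{1/4})\frac{T^2}{\iota(X)}-2T-Cs^{1/2}m^2\ge-\iota(X)-Cm^2s^{1/4}=-\iota(X)-Cm^{-3}.$$

*Upper bound.* Let $t$ be the indicator vector of a maximum independent set. Put $v:=v_t$, and define $\mu_\pm$ by (5.8) with $Z=0$, so that $\mu_+-\mu_-=\Delta v$. By (5.4), $0\le-Hv\le v/8$, and therefore $0\le\mu_\pm\le v$. By (5.2), $v+|\nabla v|\le\frac18+o(1)$. Identity (5.7) and Lemma 5.1 give $2rQ/\nu=-\iota(X)+o(1)$.

It remains to cut off the tails. Take $\chi\in C_c^\infty(B_{m^2};[0,1])$ with $\chi=1$ on $B_{m^2/2}$ and bounded derivatives. Replace $v$ and $\mu_\pm$ by

$$\chi v\qquad\text{and}\qquad\chi\mu_\pm+\big(\Delta(\chi v)-\chi\Delta v\big)^\pm.\tag{5.10}$$

The wells lie in $B_{2Rm}$, and $Rm=o(m^2)$. By (5.2), the result is a test triple, and $Q$ changes by $\mathcal O(e^{-m})$. □

## 6. Construction of the Targets

In this section and the next, the equation and the bounds are fixed:

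$$\Omega=B_1\subset\mathbb R^n,\quad n\in\{2,3\},\qquad A=-\Delta,\qquad f=1,\qquad u_b=-u_a=1.\tag{6.1}$$

Assumption 1 holds, and $y_0:=S(0)=(1-|x|^2)/(2n)$ satisfies $\|y_0\|\le\frac12$.

We place many copies of the model problem near $\partial\Omega$. In each copy, the adjoint state oscillates rapidly, so that positive and negative controls are cheap on alternating thin strips. The price grows linearly across each strip, which produces the terms $\mu_\pm^2/(2r_\pm)$.

**Procedure 1.** *Let regular data $r_\pm,\zeta$ and numbers $P\ge1$, $K\ge16P$, $0<\beta\le K^{-200}$ be given.*

1) Set $\ell:=\beta^{1/4}/K$, $d:=K^2\ell$, $\delta:=\ell^{3/5}$, and $\varsigma:=\ell^{1/10}$. Then $\beta=d^2\ell^2$ and $\ell\le\delta\le\varsigma\le K^{-5}$.

2) Let $x_1,\dots,x_N$ be the points of the upper half of the sphere $\{y_0=d\}$ that lie above $d\mathbb Z^{n-1}\cap B_{1/2}$. On $D_j:=B_{K\ell}(x_j)$, use the coordinate $\xi=(x-x_j)/\ell\in B_K$.

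3) Define $\tau(\xi)\in[-1,1)$ by $\tau\equiv\xi_1/\delta\pmod2$. Set $q:=|\tau|/(2r_\pm)$ where $\pm\tau\ge0$.

4) Fix $\vartheta_0\in C_c^\infty(B_3;[0,1])$ equal to one on $B_2$. Choose $\vartheta_1\in C_c^\infty((0,1);[0,1])$ equal to one on $[\varsigma,\frac34]$, with $|\vartheta_1^{(j)}|\le C\varsigma^{-j}$ for $j\le3$. Set

$$\chi:=\vartheta_0(3\xi/K),\qquad\vartheta:=\vartheta_0(\xi/P)\,\vartheta_1(|\tau|),\qquad\sigma:=\vartheta\,(1-\ell^2q)\operatorname{sgn}\tau.$$

5) Regard $\sigma$ and $\tilde\zeta:=d\ell^2\chi\zeta$ as functions on each $D_j$, and extend them by zero. Set

$$z:=y_0+\beta\Delta(\sigma/y_0)+\tilde\zeta.$$

The balls $D_j$ are disjoint and lie in $\Sigma:=\Sigma_{7d}$. On them, $|y_0/d-1|\le1/(2K)$. The function $\sigma$ is smooth, and $\max|\sigma|<1$. Since $N$ is of order $d^{1-n}$, the number $E:=N\beta\ell^{n+2}$ satisfies

$$E\ge cK^{6-2n}\ell^7\ge c\ell^7=cK^{-7}\beta^{7/4}.\tag{6.2}$$

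For $j\le3$, the derivatives of order $j$ of $\beta\sigma/y_0$ are bounded by $C(\beta/d)(\varsigma\delta\ell)^{-j}=CK^2\ell^{3-17j/10}$. As $|\Sigma|\le CK^2\ell$, it follows that

$$\|z-y_0\|\le CK^3\ell^{1/10}\le CK^{-2},\qquad\|\nabla z\|_{L^\infty}\le C/\beta.\tag{6.3}$$

**Theorem 6.1.** *Assume (6.1), let $z$ be given by Procedure 1, and let $0\le\alpha\le K^{-3}\beta^{3/2}$. Then, for every test triple $(v,\mu_+,\mu_-)$ of radius $P$,*

$$\inf_{\mathcal F}Q-\frac{CP^n}{K}\ \le\ \frac{\hat J^*-\hat J(0)}{E}\ \le\ Q(v,\mu_+,\mu_-)+\frac{CP^n}{K}.$$

*Proof.* For $u\in U_{ad}$, the function $\eta:=S(u)-y_0$ solves $\Delta\eta=u(y_0+\eta)$. Integration by parts gives the exact identity $\hat J(u)-\hat J(0)=I(u,\eta)+\frac\alpha2\|u\|^2$, where

$$I(u,\eta):=\int_\Omega\frac{\eta^2}2-\tilde\zeta\eta+\beta(|u|-\sigma u)-\beta\sigma u\frac{\eta}{y_0}\,dx.\tag{6.4}$$

Outside the balls, the integrand is nonnegative. If we write $\eta=d\ell^2v(\xi)$ on $D_j$, the integral over $D_j$ equals $(E/N)I_j$, with

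$$I_j:=\int_{B_K}\frac{v^2}2-\chi\zeta v+\frac{|u|-\sigma u}{\ell^2}-\frac d{y_0}\sigma uv\,d\xi.$$

Let $\Pi$ average in $\xi_1$ over each period of $\tau$, with the other coordinates fixed. It is an orthogonal projection in $L^2(\mathbb R^n)$. Poincaré's inequality and duality give

$$\|(1-\Pi)\varphi\|\le2\delta\|\nabla\varphi\|,\qquad\|(1-\Pi)\varphi\|_{H^{-1}}\le2\delta\|\varphi\|.\tag{6.5}$$

*Lower bound.* Fix $u\in U_{ad}$ and $j$, and let $v$ be the rescaled state perturbation just defined. It suffices to prove $I_j\ge\inf Q-CP^n/K$. Since $\inf Q\le0$, we may assume $I_j\le0$.

Put $\omega:=\vartheta\,(u\operatorname{sgn}\tau)^+$ and $h:=|u|-\omega$. Both take values in $[0,1]$. Considering the two signs of $u\operatorname{sgn}\tau$, we find

$$|u|-\sigma u\ge h+\ell^2q\omega,\qquad|u-\omega\operatorname{sgn}\tau|=h,\qquad|\sigma u-\omega|\le h+2\ell^2\omega.\tag{6.6}$$

Thus $I_j\le0$ implies $\frac12\|v\|^2+\ell^{-2}\int h\le CP^{n/2}\|v\|$. Hence, with norms over $B_K$,

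$$\|v\|+\|u\|+\ell^{-1}\|h\|\le CP^{n/2}.$$

The state equation reads $\Delta v=u(y_0/d+\ell^2v)$, so $\|\Delta v-\omega\operatorname{sgn}\tau\|\le CP^{n/2}/K$.

Define $\mu_\pm:=\Pi(\omega\mathbf 1_{\{\pm\tau>0\}})$ and $e:=\Delta(\chi v)-\mu_++\mu_-$ on $\mathbb R^n$. We have

$$\Delta(\chi v)=\chi\Delta v+2\nabla\cdot(v\nabla\chi)-v\Delta\chi.$$

Here $|\nabla\chi|+|\Delta\chi|\le C/K$, and $\chi=1$ on the support of $\vartheta$. By (6.5),

$$\|e\|_{H^{-1}}\le CP^{n/2}/K,\qquad\|\chi v\|_{H^1}=\|(1-\Delta)(\chi v)\|_{H^{-1}}\le CP^{n/2}.$$

Together with (6.5) and (6.6), the last bound gives

$$\int\frac d{y_0}\sigma uv=\int\omega\chi v+\mathcal O(P^n/K)=\int(\mu_++\mu_-)\chi v+\mathcal O(P^n/K).$$

Among functions $0\le\omega\le1$ of given mass on a half period, the integral of $|\tau|\omega$ is smallest when the mass is placed next to $\tau=0$. Therefore

$$\Pi\big(|\tau|\omega\mathbf 1_{\{\pm\tau>0\}}\big)\ge\frac12\int_0^{2\mu_\pm}\tau\,d\tau=\mu_\pm^2.$$

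The coefficients $r_\pm$ vary by $\mathcal O(\delta)$ over a period. Collecting these estimates, we obtain

$$I_j\ge Q(\chi v,\mu_+,\mu_-)-CP^n/K.$$

Finally, let $\varphi:=(1-\Delta)^{-1}e$, so that $\|\varphi\|\le CP^{n/2}/K$. The triple $(\chi v+\varphi,\ \mu_++\varphi^+,\ \mu_-+\varphi^-)$ belongs to $\mathcal F$. Passing to it changes $Q$ by at most $CP^n/K$. This proves the lower bound.

*Upper bound.* Now let $(v,\mu_+,\mu_-)$ be the given test triple. On each $D_j$, set

$$\tilde\eta:=d\ell^2v,\qquad\tilde y:=y_0+\tilde\eta,\qquad\tilde\mu_\pm:=\mu_\pm d/\tilde y,\qquad\tilde u:=\tilde\mu_+-\tilde\mu_-.$$

Extend $\tilde\eta$ and $\tilde u$ by zero. Since $|\tilde y/d-1|\le1/K$ on $D_j$, we have $\tilde\mu_\pm\le\frac13$. Since $\Delta\tilde\eta=\tilde u\tilde y$, we have $S(\tilde u)=\tilde y$.

Define a control by

$$u:=\pm1\quad\text{where }\ \varsigma<\pm\tau<\varsigma+2\Pi\tilde\mu_\pm,\qquad u:=0\quad\text{elsewhere}.$$

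Then $\vartheta=1$ wherever $u\ne0$, so $|u|-\sigma u=\ell^2q|u|$. Moreover,

$$\Pi u^\pm=\Pi\tilde\mu_\pm,\qquad\Pi(|\tau|u^\pm)=(\Pi\tilde\mu_\pm)^2+\varsigma\,\Pi\tilde\mu_\pm\le\Pi(\tilde\mu_\pm^2+\varsigma\tilde\mu_\pm).$$

The functions $v$ and $r_\pm$ vary by $\mathcal O(\delta)$ over a period. It follows that

$$I(u,\tilde\eta)\le E\,\big(Q(v,\mu_+,\mu_-)+CP^n/K\big).\tag{6.7}$$

We must still replace $\tilde\eta$ by the true perturbation $\tilde\eta+e$, where now $e:=S(u)-\tilde y$. We work in the variable $x$. By (2.3), $(A+u)e=(\tilde u-u)\tilde y$.

Let $\varphi:=(A+u)^{-1}e$. The trace theorem on concentric spheres, (2.2), and Poincaré's inequality in the layer give

$$\|\nabla\varphi\|_{L^2(\Sigma)}\le Cd^{1/2}\|e\|,\qquad\|\varphi\|_{L^2(\Sigma)}\le Cd^{3/2}\|e\|.$$

On $\Sigma$, we have $\tilde y\le Cd$ and $|\nabla\tilde y|\le C$. The function $\tilde u-u$ has mean zero on each period, which is a segment of length $2\delta\ell$. Hence

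$$\|e\|^2=\int(\tilde u-u)\tilde y\varphi\le C\delta\ell\,|\Sigma|^{1/2}\|\nabla(\tilde y\varphi)\|_{L^2(\Sigma)}\le C\delta\ell d^2\|e\|.$$

By (6.2), this gives $\|e\|\le CK^4\varsigma\,\ell^{7/2}\le CE^{1/2}/K$. Since $\|\tilde\eta-\tilde\zeta-\beta\sigma u/y_0\|\le CP^{n/2}E^{1/2}$, we conclude that

$$I(u,\tilde\eta+e)-I(u,\tilde\eta)=\langle\tilde\eta-\tilde\zeta-\beta\sigma u/y_0,\,e\rangle+\tfrac12\|e\|^2\le CP^nE/K.$$

The remaining term satisfies

$$\alpha\|u\|^2\le C\alpha N\ell^nP^n=CP^nE\,K^2\alpha\beta^{-3/2}\le CP^nE/K.$$

Adding these two estimates to (6.7) completes the proof. □

## 7. Sharpness of the Estimates

First, we show that both statements of Corollary 3.4 are sharp up to constants.

**Theorem 7.1.** *Assume (6.1). There is $c_1>0$ such that, for $0<\beta\le c_1$ and $0\le\alpha\le c_1\beta^{3/2}$, some smooth target with $\|z\|\le1$ has the following property: $u=0$ is a strict local minimizer in $L^2(\Omega)$, and*

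$$\hat J(0)\ge\hat J^*+c_1\beta^{7/4}.$$

*Proof.* Take $r_\pm=1$ and $\zeta=0$. Since $|\Delta\phi|\le\phi/8$, the triple $v=\phi$, $\mu_\pm=\phi\pm\frac12\Delta\phi$ belongs to $\mathcal F$. Its value is $Q=-\frac12+\frac14\|\Delta\phi\|^2$.

The cutoff (5.10) at a fixed large radius $P$ gives a test triple with $Q\le-\frac13$. For a fixed large $K$, Theorem 6.1 yields $\hat J^*\le\hat J(0)-E/4$. The stated bounds follow from (6.2) and (6.3).

By (6.4),

$$\hat J(u)-\hat J(0)\ge\beta\int|u|\big(1-|\sigma|\,|1+\eta/y_0|\big).$$

We have $\max|\sigma|<1$, $y_0\ge d/2$ on the support of $\sigma$, and $\|\eta\|_{L^\infty}\le C\|u\|$. Hence the right-hand side is positive for all sufficiently small $u\ne0$. □

Next, we consider arbitrary algorithms. We need the following variant of the standard reduction for unit disk graphs [20].

**Lemma 7.2.** *Computing $\iota(X)$ for $X\subset\{1,\dots,m\}^2$, with $m$ given in unary, is NP-hard.*

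*Proof.* Computing the independence number of planar graphs of maximum degree three is NP-hard [21]. Such a graph can be drawn without crossings along the lines of a square grid of polynomial size, in polynomial time [22].

Magnify the drawing by $10$, and apply the map $(i_1,i_2)\mapsto(i_1+i_2,i_1-i_2)$ to the grid points on it. With the relation $\sim$, the image is a subdivision of the graph in which every edge has an odd number of interior vertices.

On each edge, select the midpoint of a magnified unit segment. Up to translation and reflection, the path there reads $(-1,-1),(0,0),(1,1)$. Replace $(0,0)$ by the two points $(0,-1)$ and $(1,0)$. This lengthens the path by one and creates no other adjacency.

Every edge is now subdivided an even number of times. Subdividing an edge twice raises the independence number by exactly one, so $\iota(X)$ determines the original independence number. □

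An *instance* of (1.1) with the data (6.1) consists of an integer $1/\beta$ in unary, a rational $\alpha$, and a target with $\|z\|\le1$. The target is piecewise constant on a uniform Cartesian grid, and its rational values are listed cell by cell.

**Theorem 7.3.** *Assume (6.1), and fix $\varepsilon>0$. Let $\alpha=\alpha(\beta)\in[0,\beta^{3/2+\varepsilon}]$ be any rational choice that is computable in polynomial time. Then it is NP-hard to compute $\hat J^*$ with error at most $\beta^{7/4+\varepsilon}$. It is also NP-hard to compute an admissible control $u$, piecewise constant on a uniform grid, with $\hat J(u)\le\hat J^*+\beta^{7/4+\varepsilon}$.*

*Proof.* Let $X$ be given. We may assume that $m$ exceeds any fixed constant. Fix an integer $p\ge\max\{50,3/\varepsilon\}$, and apply Procedure 1 to the data (5.5) with

$$P=m^2,\qquad K=m^{42},\qquad\beta=K^{-4p}.$$

Then $1/\beta$ is polynomial in $m$, $\alpha\le K^{-3}\beta^{3/2}$, and $P^n/K\le m^{-36}=o(\nu)$. Theorems 5.2 and 6.1 give

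$$\hat J^*=\hat J(0)-\frac{E\nu}{2r}\big(\iota(X)+o(1)\big).\tag{7.1}$$

By (6.2), $E\nu\ge cK^{-8}\beta^{7/4}$. Since $\beta^\varepsilon\le K^{-12}$ and $\beta^{1/4}\le K^{-50}$, we have

$$\beta^{7/4+\varepsilon}+\beta^2=o(E\nu).\tag{7.2}$$

We now turn $z$ into an instance. Choose the cutoffs as rescaled elementary functions. Then $z$ is an explicit expression in elementary functions and derivatives of $\psi$. These derivatives are convolutions of a fixed explicit kernel with derivatives of $b$. By quadrature, values of $z$ and the numbers $\hat J(0)$ and $E\nu/(2r)$ can be computed with error $\beta^2$ in time polynomial in $1/\beta$.

By (6.3), sampling on a grid of size $\beta^3$ gives a rational piecewise constant target $z_h$ with $\|z_h\|\le1$ and $\|z-z_h\|\le C\beta^2$. Replacing $z$ by $z_h$ changes every value of $\hat J$ by at most $C\beta^2$.

Suppose the minimum for $z_h$ is known within $\beta^{7/4+\varepsilon}$. By (7.1) and (7.2), rounding then recovers $\iota(X)$. Lemma 7.2 proves the first claim.

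For the second claim, note that the $H^2$ bound (2.2) is uniform in $u$. Hence standard finite elements evaluate $\hat J(u)$ within $\beta^2$ in polynomial time, and the same rounding applies. □

**Remark 7.1.** *On these instances, $L\le C$, and the gradients in Algorithm 1 can be approximated by piecewise constant functions at a cost polynomial in the input size and the inverse tolerance. For $\alpha,\beta\le c_0$, Algorithm 1 therefore reaches the accuracy $C\beta^{7/4}$ in polynomial time. If $\alpha\ge C_*\beta^{3/2}$, it reaches any fixed power of $\beta$ in polynomial time. By Theorem 7.3, neither $7/4$ nor $3/2$ can be increased for any polynomial-time method, unless P = NP.*

## 8. Conclusion

Sparse bilinear elliptic control problems were studied on smooth domains, with a bounded nonnegative source and small weights. Without any convexity assumption, proximal schemes find the global minimum value if $\alpha\ge C_*\beta^{3/2}$, and come within $C\beta^{7/4}$ of it otherwise. For the Laplacian on the unit ball, both exponents are sharp for stationary points and, unless P = NP, for all polynomial-time algorithms.

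The lower bounds are worst-case statements that use oscillatory targets and controls of both signs. Sign-changing sources are not covered. Neither are domains with corners, such as the square used in the experiments of [4], where Lemma 2.1 fails and the exponents may differ.
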